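# On efficient robust regression from untrusted batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust linear regression with Gaussian covariates of unknown covariance when the $n$ samples arrive in batches of size $B$ and an adversary controls an $\varepsilon$ fraction of the batches. For ungrouped data, Adil, Błasiok, Chen and Sridharan showed how the condition number $\kappa$ limits efficient algorithms that use subquadratically many samples. We determine how far grouping lowers this barrier. Our main result is a polynomial-time algorithm that uses $\widetilde O(d+\varepsilon^2d^2/B)$ samples and whose guarantee does not depend on $\kappa$. It rests on a new spectral certificate for sparse singular values, built from commutators. Even for $B=1$, the certificate removes the polynomial loss in the sum-of-squares algorithm of Diakonikolas, Hopkins, Pensia and Tiegel. We also prove a matching low-degree lower bound. It gives evidence that below $\varepsilon^2d^2/B$ samples, efficient algorithms incur error $\Omega(\sigma\sqrt{\varepsilon\kappa/B})$, and unbounded error once $\varepsilon\kappa\gtrsim B$.

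## 1 Introduction

Regression data are often pooled from many sources, such as hospitals, sensors or users, and it is usually a whole source that is faulty or malicious. Qiao and Valiant [QV18] formalized this as learning from *untrusted batches*. We consider the following version.

**Definition 1.1 (Robust regression from batches).** There are $m$ independent batches $(X_i,y_i)$ of $B$ samples each, and $n=mB$. The rows of $X_i\in\mathbb R^{B\times d}$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ unknown. The labels are $y_i=X_i\beta+\eta_i$, where $\eta_i\sim\mathcal N(0,\sigma^2I_B)$ is independent of $X_i$ and $\sigma>0$. An adversary inspects all the data and replaces at most $\varepsilon m$ batches arbitrarily. Given the resulting *$\varepsilon$-corrupted batches* $(X_i',y_i')$, we seek $\widehat\beta$ with small prediction error $\|\widehat\beta-\beta\|_\Sigma$.

Throughout, $B\le d\le n\le e^d$ and $\ell:=1+\log n$.

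The case $B=1$ is the strong contamination model. There $O(d)$ samples suffice for error $O(\sigma)$ in exponential time [Gao20], but efficient algorithms are sensitive to the condition number $\kappa$ of $\Sigma$. Adil, Błasiok, Chen and Sridharan [ABCS26] obtain error $O(\sigma\sqrt{\varepsilon\kappa})$ from $\widetilde O(d/\varepsilon^4)$ samples when $\varepsilon\kappa\lesssim1$. For larger $\kappa$ they prove a low-degree lower bound of $\widetilde\Omega(\min\{d\varepsilon^2\kappa^2,\varepsilon^2d^2\})$ samples.

Their hard instance hides a direction of low variance by scattering outliers through the data. Grouping the outliers cannot reduce the $\Theta(d)$ samples that are needed statistically, but it might make them easier to find.

> *How many samples does an efficient algorithm need in order to be free of the condition number, when the corruptions come in batches?*

**An algorithm for every condition number.** We show that about $(\varepsilon d/B)^2+d/B$ batches suffice. Against the computational barrier, one batch is therefore worth $B^2$ ungrouped samples.

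**Theorem 1.2 (Regression without a condition number).** There are constants $c,C>0$ and a polynomial-time algorithm with the following guarantee. Let $\varepsilon\le c$ and
$$n\ge C\Big(d\ell+\frac{\varepsilon^2d^2\ell^3}{B}\Big).$$
Given $\varepsilon$ and $\varepsilon$-corrupted batches, with probability at least $9/10$ the algorithm returns $\widehat\beta$ with
$$\|\widehat\beta-\beta\|_\Sigma\lesssim\sigma\Big(\sqrt{\varepsilon/B}+\sqrt{d\ell/n}\Big).$$

The main step is covariance estimation. For a sufficiently large absolute constant $C_0$, let
$$\gamma:=C_0\left(\varepsilon+\sqrt{\frac\varepsilon B}+\sqrt{\frac dn}+\Big(\frac{\varepsilon^2d^2\ell^3}{nB}\Big)^{1/4}\right).\tag{1.1}$$

**Theorem 1.3 (Covariance estimation).** Suppose $\gamma\le1/8$. From $\varepsilon$-corrupted batches of covariates, one semidefinite program of polynomial size returns $\widehat\Sigma$ such that, with probability at least $0.99$,
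$$(1-3\gamma)\Sigma\preceq\widehat\Sigma\preceq(1+4\gamma)\Sigma .$$

To our knowledge this is new even for $B=1$. The best previous algorithm [DHPT25] uses $\widetilde O(\varepsilon^2d^{2+2\delta}+d^{1+\delta})$ samples and time $n^{O(1/\delta)}$, so it needs quasi-polynomial time to reach $\widetilde O(\varepsilon^2d^2+d)$ samples. Theorem 1.3 reaches this sample size in polynomial time.

**Table 1.** Efficient algorithms for Gaussian regression with unknown covariance. Logarithmic factors are omitted.

| Paper | Batch size | Samples | Error$/\sigma$ | Restriction |
|---|---|---|---|---|
| [DKS19] | $1$ | $d^2/\varepsilon^2$ | $\varepsilon$ | none |
| [ABCS26] | $1$ | $d/\varepsilon^4$ | $\sqrt{\varepsilon\kappa}$ | $\varepsilon\kappa\lesssim1$ |
| via [DHPT25] | $1$ | $\varepsilon^2d^{2+2\delta}+d^{1+\delta}$ | $O(1)$ | time $n^{O(1/\delta)}$ |
| Theorem 1.2 | $B$ | $d+\varepsilon^2d^2/B$ | $\sqrt{\varepsilon/B+d/n}$ | none |
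| Theorem 1.4 | $B$ | $d+\varepsilon\kappa d$ | $\sqrt{\varepsilon\kappa/B+(1+\varepsilon\kappa)d/n}$ | $\varepsilon\kappa\lesssim B$ |

**Corruption rate and condition number.** With fewer samples, grouping relaxes the requirement $\varepsilon\kappa\lesssim1$ to $\varepsilon\kappa\lesssim B$. Let
$$\alpha^2:=\frac{d\ell}n+\varepsilon\kappa\Big(\frac1B+\frac{d\ell}n\Big).\tag{1.2}$$

**Theorem 1.4 (Bounded condition number).** Let $\mu I\preceq\Sigma\preceq LI$ and $\kappa=L/\mu$, and suppose that $\varepsilon$ and $\alpha$ are at most a small constant. There is an algorithm that takes $\varepsilon$-corrupted batches, the values $\varepsilon,\mu,L,\sigma$, and a bound $R_0\ge\max\{\sigma,\|\beta\|_\Sigma\}$. It runs in time $\mathrm{poly}(n)\log(2R_0/\sigma)$ and has error $O(\alpha\sigma)$ with probability at least $9/10$.

**A matching lower bound.** Our last result gives evidence that both $\varepsilon^2d^2/B$ and $\varepsilon\kappa/B$ are the right quantities.

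**Theorem 1.5 (Informal, see Theorem 7.2 and Lemma 7.5).** Let $\kappa\ge2$ and $nD=o(\varepsilon^2d^2/B)$. There is a testing problem on which polynomials of degree $D$ have advantage $1+o(1)$, and which is solved by any regression algorithm with error $c\sigma\sqrt{\varepsilon\kappa/B}$. If $\varepsilon\kappa\ge CB$, the same holds with any prescribed multiple of $\sigma$ as the error.

Subject to the low-degree heuristic, the answer to our question is thus
$$n=\widetilde\Theta\big(d+\varepsilon^2d^2/B\big).$$
The information-computation gap for error $O(\sigma)$ closes at $B\approx\varepsilon^2d$, although a batch of that size is far too small to determine $\beta$.

For $B=1$, the lower bound is $\widetilde\Omega(\varepsilon^2d^2)$ as soon as $\varepsilon\kappa\ge C$. This is evidence against the algorithm with $\widetilde O(d\varepsilon^2\kappa^2)$ samples whose existence is left open in [ABCS26].

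## 2 Related Work

**Robust regression.** Efficient algorithms under strong contamination go back to works including [KKM18, DKS19]. For unknown covariance, the algorithms with nearly linear sample size in [CAT+20, JLST21, PJL25, ABCS26] all restrict $\kappa$. Removing this restriction by robust preconditioning is described in [ABCS26, Appendix A], and we follow that plan.

**Untrusted batches.** The model was first studied for discrete distributions [QV18, CLM20, JO20]. Batches are also known to help in list-decodable regression [DJKS23]. In distributed learning, Su and Xu [SX19] obtain the rate $\sqrt{\varepsilon/B}+\sqrt{d/n}$ for well-conditioned problems by robustly averaging batch gradients. Theorem 1.4 uses their approach with clipped gradients, and tracks the dependence on $\kappa$.

**Certificates for random matrices.** For $B=1$, the fourth-moment certificate of [BBH+12] bounds sparse singular values once $n\gg\varepsilon d^2$. This was improved in [DHPT25] using high Schatten norms and graph matrices. Our certificate applies Cauchy–Schwarz and then rearranges indices, a device familiar from random tensor problems [GM15, HSS15, BM16]. Ge and Ma [GM15] also analyze the rearranged matrix by decoupling and matrix concentration. Searching for a version of the data that carries a certificate is the paradigm of [HL18, KSS18].

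**Lower bounds for statistical problems.** We work in the low-degree framework [Hop18, KWB19], which gives evidence of hardness and has known exceptions [JV26]. Our calculation extends that of Mao and Wein [MW25] to batches. Letting the corruption probability depend on the label is an idea from [DKS19] that is also used in [ABCS26].

## 3 Technical Overview

### 3.1 A Certificate from Commutators

Suppose $\Sigma=I$, and put $Y_i=X_i^\top X_i-BI$. We want to certify that no set $T$ of $k=\varepsilon m$ batches carries much of the variance in any direction. For a unit vector $u$,
$$\Big\|\sum_{i\in T}Y_iu\Big\|^2=\sum_{i\in T}u^\top Y_i^2u+\sum_{i\ne j\in T}u^\top Y_iY_ju .$$
The first sum is $O(nd)$. The second is a quadratic form in $\mathbf 1_T\otimes u$. The obvious matrix for this form has blocks $Y_iY_j$ and norm of order $nd$, which is too large.

However, $u^\top Y_iY_ju=u^\top Y_jY_iu$, so we may use the blocks $Y_jY_i$ instead. This matrix has side $md$ and entries of size $B\sqrt d$. We show that its norm is $O(n)+\widetilde O(Bd\sqrt m)$, where the second term is what independent entries would give. Then $k$ times the norm is much smaller than $n^2$ once $\varepsilon$ is small and $n\gg\varepsilon^2d^2/B$.

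The algorithm cannot form this matrix, because it cannot whiten the data. But the two block matrices differ by the commutators $Y_iY_j-Y_jY_i$, which are antisymmetric, and antisymmetry survives every change of coordinates. We therefore let a semidefinite program search for arbitrary antisymmetric blocks, together with weights on the batches.

### 3.2 From Covariance to Regression

A clipped batch gradient has constant variance in each direction, while its mean grows like $\sqrt B$. Robust mean estimation therefore finds a descent direction whenever $\varepsilon\kappa\lesssim B$ and there are enough batches. We prove concentration uniformly in whitened coordinates, so the same data can be reused after preconditioning.

### 3.3 A Matching Lower Bound

Given its labels, a clean batch has a small nonzero mean and too little variance along the hidden direction. We use two kinds of corrupted batch. One kind cancels the first and third moments, and the other supplies the missing variance. This is possible when the squared norm of the mean, which is of order $B/\kappa$ or less, is $O(\varepsilon)$. The first surviving Hermite coefficients then have degree four and squared norm $O(B^2/\varepsilon^2)$. This gives the threshold $mB^2/\varepsilon^2\approx d^2$.

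## 4 Preliminaries

### 4.1 Organization

Section 5 proves Theorem 1.3, and Section 6 proves Theorems 1.2 and 1.4. Section 7 contains the lower bound. Section 8 records two consequences for certification.

### 4.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. The symbols $c,C,\lesssim,O(\cdot)$ refer to absolute constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors.

In the upper bounds, $k:=\varepsilon m$ is a positive integer. As is customary, we ignore numerical precision in eigenvalue computations and semidefinite programs.

## 5 Covariance Estimation from Batches

Let $Z_1,\dots,Z_m\in\mathbb R^{B\times d}$ be independent standard Gaussian matrices, and put $M_i=Z_i^\top Z_i$ and $Y_i=M_i-BI$.

### 5.1 Concentration Inequalities

**Fact 5.1** ([Ver18]). Let $a\ge b$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$. Hence, for fixed $p$ and any $N$ such matrices $G_j$, independent or not, $\mathbb E\max_j\|G_j\|^{2p}\lesssim(a+b+\log N)^p$.

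**Fact 5.2** ([Tro16]). Independent positive semidefinite $N\times N$ matrices $P_i$ satisfy
$$\mathbb E\Big\|\sum_iP_i\Big\|\lesssim\Big\|\sum_i\mathbb EP_i\Big\|+\log(2N)\,\mathbb E\max_i\|P_i\|.$$

**Fact 5.3.** For every fixed matrix $N$, we have $\mathbb E\langle Y_i,N\rangle^2\le2B\|N\|_F^2$. Indeed, $\operatorname{Var}(z^\top Nz)=2\|(N+N^\top)/2\|_F^2$ for a standard Gaussian vector $z$.

### 5.2 Proof of Theorem 1.3

**Definition 5.4 (Certificate).** Let $N_1,\dots,N_m,S$ be symmetric $d\times d$ matrices. A *certificate for $(N_i)$ with bound $S$* consists of a block matrix $Q=(Q_{ij})_{0\le i,j\le m}\succeq0$ with $d\times d$ blocks, and matrices $\Lambda,R_1,\dots,R_m\succeq0$, such that

1. $Q_{ij}^\top=-Q_{ij}$ for all distinct $i,j\ge1$;
2. $N_i+Q_{0i}+Q_{i0}+Q_{ii}\preceq\Lambda+R_i$ for all $i\ge1$;
3. $Q_{00}+k\Lambda+\sum_iR_i\preceq S$.

A certificate stays valid if the $N_i$ decrease or $S$ increases in the Löwner order. Applying $N\mapsto F^\top NF$ to every block and matrix gives a certificate for $(F^\top N_iF)$ with bound $F^\top SF$.

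**Lemma 5.5.** If such a certificate exists, then $\sum_{i\in T}N_i\preceq S$ whenever $|T|\le k$.

*Proof.* Evaluate $Q$ on the vector that equals $u$ in the blocks $\{0\}\cup T$ and is zero elsewhere. The antisymmetric blocks contribute nothing, so
$$0\le u^\top\Big(Q_{00}+\sum_{i\in T}(Q_{0i}+Q_{i0}+Q_{ii})\Big)u\le u^\top\Big(S-\sum_{i\in T}N_i\Big)u.\qquad\square$$

The core of the proof is the next lemma, which we prove in Section 5.3.

**Lemma 5.6.** Let $A$ be the symmetric $md\times md$ matrix with blocks $A_{ii}=0$ and $A_{ij}=Y_jY_i$ for $i\ne j$. Then
$$\mathbb E\|A\|\lesssim n+d\sqrt{nB\ell^3}.$$

**Lemma 5.7.** With probability at least $0.99$, we have $\|\frac1n\sum_iM_i-I\|\le\gamma$, and $(M_i)$ has a certificate with bound $\gamma nI$.

*Proof.* Put $a=\|A\|$ and $\tau=(ka+\|\sum_iY_i^2\|)^{1/2}$. Let $W$ be the block column with entries $\tau I,-Y_1,\dots,-Y_m$, and set
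$$Q=\frac1{2\tau}\left(WW^\top+\begin{bmatrix}0&0\\0&aI-A\end{bmatrix}\right)\succeq0 .$$
For distinct $i,j\ge1$, its blocks are
$$Q_{00}=\frac\tau2I,\qquad Q_{0i}=Q_{i0}=-\frac{Y_i}2,\qquad Q_{ii}=\frac{Y_i^2+aI}{2\tau},\qquad Q_{ij}=\frac{Y_iY_j-Y_jY_i}{2\tau}.$$
A commutator of symmetric matrices is antisymmetric, so condition 1 holds. Condition 2 holds with equality for $\Lambda=(B+\frac a{2\tau})I$ and $R_i=\frac1{2\tau}Y_i^2$. Condition 3 then holds with
$$S=\Big(kB+\sqrt{k\|A\|+\big\|\textstyle\sum_iY_i^2\big\|}\Big)I.\tag{5.1}$$

By Fact 5.1, Lemma 5.6 and Markov's inequality, with probability at least $0.99$,
$$\Big\|\frac1n\sum_iM_i-I\Big\|\lesssim\sqrt{d/n},\qquad\max_i\|M_i\|\lesssim d,\qquad\|A\|\lesssim n+d\sqrt{nB\ell^3}.$$
Since $Y_i^2\preceq\|M_i\|M_i+B^2I$, this event gives $\|\sum_iY_i^2\|\lesssim nd$. Substituting $k=\varepsilon n/B$ into (5.1) yields $S\preceq\gamma nI$. $\square$

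*Proof of Theorem 1.3.* Put $M_i'=X_i'^\top X_i'$. The algorithm searches for

- weights $t\in[0,1]^m$ with $\sum_i(1-t_i)\le k$, and
- a certificate for $(t_iM_i')$ with bound $2\gamma\sum_it_iM_i'$.

All constraints are linear or semidefinite jointly in $t$ and the certificate. The output is $\widehat\Sigma=\frac1n\sum_it_iM_i'$.

Write $X_i=Z_i\Sigma^{1/2}$ and $M_i^*=X_i^\top X_i$, and let $G$ be the set of untouched batches. Assume the event of Lemma 5.7. Then $(M_i^*)$ has a certificate with bound $\gamma n\Sigma$, and
$$(1-\gamma)n\Sigma\preceq\sum_iM_i^*\preceq(1+\gamma)n\Sigma .$$

*Feasibility.* Take $t=\mathbf 1_G$, so that $t_iM_i'\preceq M_i^*$. By Lemma 5.5, $\sum_it_iM_i'\succeq(1-2\gamma)n\Sigma\succeq n\Sigma/2$. Hence the certificate for $(M_i^*)$ meets the constraints.

*Upper bound.* Let $t$ be any feasible weights. Applying Lemma 5.5 to their certificate, with $T=[m]\setminus G$, gives
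$$n\widehat\Sigma\preceq\sum_{i\in G}M_i^*+2\gamma n\widehat\Sigma .$$
Therefore $\widehat\Sigma\preceq\frac{1+\gamma}{1-2\gamma}\Sigma\preceq(1+4\gamma)\Sigma$.

*Lower bound.* The vector $\mathbf 1-t$ is a convex combination of indicators of sets of size at most $k$. Lemma 5.5 for the clean data gives
$$n\widehat\Sigma\succeq\sum_iM_i^*-\sum_{i\notin G}M_i^*-\sum_i(1-t_i)M_i^*\succeq(1-3\gamma)n\Sigma.\qquad\square$$

### 5.3 Proof of Lemma 5.6

**Individual blocks.** Let $U_i\in\mathbb R^{d\times B}$ be an orthonormal basis for the row space of $Z_i$. Put
$$\zeta=d+\max_i\|Z_i\|^2,\qquad\xi=\max_{i\ne j}\|Z_jU_i\|.$$
For $i\neq j$, the matrix $Z_jU_i$ is $B\times B$ standard Gaussian. Fact 5.1 gives $\mathbb E\zeta^6\lesssim d^6$ and $\mathbb E\xi^4\lesssim(B+\ell)^2$.

Since $M_i$ has rank $B\le d$, we have $\|Y_i\|_F\le\sqrt B\,\zeta$. Since $M_jM_i=Z_j^\top(Z_jU_i)U_i^\top M_i$, we have $\|Y_jY_i\|\le\zeta^{3/2}\xi+3B\zeta$. By Cauchy–Schwarz,
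$$\mathbb E\max_i\|Y_i\|_F^2\lesssim Bd^2,\qquad\mathbb E\max_{i\ne j}\|Y_jY_i\|^2\lesssim\ell Bd^3\le\ell nBd^2.\tag{5.2}$$

**Decoupling.** Let $(\mathcal I,\mathcal J)$ be a uniformly random partition of $[m]$. Let $A_{\mathcal I\mathcal J}$ keep the blocks of $A$ in $\mathcal I\times\mathcal J$ and set the others to zero. The diagonal blocks of $A$ vanish, so $A=4\,\mathbb E_{\mathcal I}A_{\mathcal I\mathcal J}$. It therefore suffices to show, for each fixed partition, that
$$\mathbb E\|A_{\mathcal I\mathcal J}\|^2\lesssim n^2+\ell^3nBd^2.\tag{5.3}$$

For $j\in\mathcal J$, let $V_j$ be the block column $(Y_jY_i)_{i\in\mathcal I}$. Then $\|A_{\mathcal I\mathcal J}\|^2=\|\sum_jV_jV_j^\top\|$, and the $V_j$ are independent given $(Y_i)_{i\in\mathcal I}$. Write $\mathbb E_{\mathcal J}$ for the corresponding conditional expectation. All matrices below have dimension at most $n^2$, so Fact 5.2 gives
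$$\mathbb E\|A_{\mathcal I\mathcal J}\|^2\lesssim\mathbb E\Big\|\sum_j\mathbb E_{\mathcal J}V_jV_j^\top\Big\|+\ell\,\mathbb E\max_j\|V_j\|^2.\tag{5.4}$$

**The first term.** Let $\Gamma=(\langle Y_i,Y_{i'}\rangle)_{i,i'\in\mathcal I}$. For a block vector $z=(z_i)_{i\in\mathcal I}$, coordinate $c$ of $V_j^\top z=\sum_iY_iY_jz_i$ equals $\langle Y_j,\sum_iY_ie_cz_i^\top\rangle$. By Fact 5.3,
$$\mathbb E_{\mathcal J}\|V_j^\top z\|^2\le2B\sum_{c=1}^d\Big\|\sum_iY_ie_cz_i^\top\Big\|_F^2=2B\sum_{i,i'}\Gamma_{ii'}\langle z_i,z_{i'}\rangle\le2B\|\Gamma\|\|z\|^2 .$$
So the first term of (5.4) is at most $2n\,\mathbb E\|\Gamma\|$.

Next, $\|\Gamma\|=\|\sum_i\operatorname{vec}(Y_i)\operatorname{vec}(Y_i)^\top\|$, and each summand has mean at most $2BI$ by Fact 5.3. Fact 5.2 and (5.2) give $\mathbb E\|\Gamma\|\lesssim n+\ell Bd^2$. The first term is therefore $O(n^2+\ell nBd^2)$.

**The second term.** Now condition on $(Y_j)_{j\in\mathcal J}$. The block-diagonal matrices $P_i=\bigoplus_{j\in\mathcal J}Y_iY_j^2Y_i$, for $i\in\mathcal I$, are independent and positive semidefinite. They satisfy
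$$\max_j\|V_j\|^2=\Big\|\sum_iP_i\Big\|,\qquad\|P_i\|=\max_j\|Y_jY_i\|^2.$$
For a unit vector $u$, Fact 5.3 gives
$$\mathbb E_{\mathcal I}\|Y_jY_iu\|^2=\sum_c\mathbb E_{\mathcal I}\langle Y_i,Y_je_cu^\top\rangle^2\le2B\|Y_j\|_F^2 .$$
Hence $\|\sum_i\mathbb E_{\mathcal I}P_i\|\le2n\max_j\|Y_j\|_F^2$. By Fact 5.2 and (5.2),
$$\mathbb E\max_j\|V_j\|^2\lesssim nBd^2+\ell^2nBd^2 .$$
Inserting both bounds into (5.4) proves (5.3). $\square$

## 6 Robust Regression from Batches

We use robust mean estimation in the following deterministic form.

**Fact 6.1** ([SCV18]; see [DK23, Chapter 2]). Let $g_1,\dots,g_m$ have empirical mean $\bar g$ and empirical covariance at most $\nu^2I$, and let $\varepsilon\le c$. Given $\varepsilon$, $\nu$ and the points after any $\varepsilon m$ of them have been replaced, a polynomial-time algorithm returns $\widehat g$ with $\|\widehat g-\bar g\|\lesssim\nu\sqrt\varepsilon$.

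Let $\bar Z_i=[Z_i,\eta_i/\sigma]$, a $B\times(d+1)$ standard Gaussian matrix. For $r\in\mathbb R^B$ and $\theta\in\mathbb R^{d+1}$, define
$$\psi(r)=\frac r{\sqrt{B+\|r\|^2}},\qquad h_i(\theta)=\bar Z_i^\top\psi(\bar Z_i\theta).$$
The map $\psi$ is $1$-Lipschitz, and $\|\psi(r)\|\le1$.

**Lemma 6.2.** We have $\mathbb Eh_i(\theta)=\lambda(\theta)\theta$ for a scalar $\lambda(\theta)\gtrsim\sqrt{B/(1+\|\theta\|^2)}$. Put $\delta_i(\theta)=h_i(\theta)-\lambda(\theta)\theta$. With probability at least $0.99$, we have $\max_i\|\bar Z_i\|^2\lesssim d$ and, for all $\|\theta\|\le n$,
$$\Big\|\frac1m\sum_i\delta_i(\theta)\Big\|^2\lesssim\frac{d\ell}m,\qquad\Big\|\frac1m\sum_i\delta_i(\theta)\delta_i(\theta)^\top\Big\|\lesssim1+\frac{d\ell}m .$$

*Proof.* Fix $\theta\neq0$, and let $s=\|\theta\|$ and $z=\bar Z_i\theta/s\sim\mathcal N(0,I_B)$. The component of $h_i(\theta)$ along $\theta/s$ is $s\|z\|^2/\sqrt{B+s^2\|z\|^2}$, a $2$-Lipschitz function of $z$. Given $z$, the orthogonal component is a centered Gaussian with covariance at most $I$.

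So $\delta_i(\theta)$ is an $O(1)$-subgaussian vector, and
$$\lambda(\theta)=\mathbb E\frac{\|z\|^2}{\sqrt{B+s^2\|z\|^2}}.$$
The lower bound on $\lambda$ follows because $\|z\|^2\ge B/2$ with constant probability.

For independent centered $O(1)$-subgaussian vectors, the standard net argument [Ver18] gives $\|\sum_i\delta_i\|^2\lesssim m(d+t)$ and $\|\sum_i\delta_i\delta_i^\top\|\lesssim m+d+t$ with probability $1-e^{-t}$. Take $t=Cd\ell$ and a union bound over an $n^{-2}$-net of the ball $\|\theta\|\le n$.

By Fact 5.1, $\mathbb E\|\bar Z_i\|^2\lesssim d$, and $\max_i\|\bar Z_i\|^2\lesssim d$ with probability $0.999$. On this event each $\delta_i$ is $O(d)$-Lipschitz. Moving to the nearest net point changes it by $O(1/n)$, which preserves both bounds. $\square$

**Lemma 6.3 (One round).** Assume the event of Lemma 6.2. Suppose $X_i=Z_iF$, where $F$ may depend on the data and $\Sigma=F^\top F$ satisfies $\mu I\preceq\Sigma\preceq LI$. Suppose $\varepsilon,\alpha\le c$. Given $b_0$ and $R\ge\max\{\sigma,\|b_0-\beta\|_\Sigma\}$, one can compute in polynomial time a vector $\bar b$ with $\|\bar b-\beta\|_\Sigma\lesssim\alpha R$.

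*Proof.* Since $\varepsilon\ge1/m$ and $\alpha\le1$, we have $\kappa\le n$. The ball $K=\{b:\|b-b_0\|\le R/\sqrt\mu\}$ contains $\beta$. For $b\in K$, put
$$u=\beta-b,\qquad x=\|u\|_\Sigma/R,\qquad\theta=(Fu,\sigma)/R.$$
Then $\|\theta\|^2\le x^2+1\le4\kappa+1\le n^2$.

The clean vector $g_i=X_i^\top\psi((y_i-X_ib)/R)$ equals $F^\top$ applied to the first $d$ coordinates of $h_i(\theta)$. By Lemma 6.2, the empirical covariance of the $g_i$ has norm $O(L(1+d\ell/m))$. Applying Fact 6.1 to their corrupted versions gives $\widehat g(b)$ with
$$\|\widehat g(b)-\bar g\|\lesssim\sqrt{\varepsilon L(1+d\ell/m)}\le\alpha\sqrt{B\mu}.$$
In particular, $\|\widehat g(b)\|\lesssim\sqrt{Ld}$.

Lemma 6.2 also gives $\langle\bar g,u\rangle\ge\lambda(\theta)Rx^2-O(\sqrt{d\ell/m})Rx$. With $\phi(x)=x^2/(2+x)$, we obtain
$$\frac{\langle\widehat g(b),\beta-b\rangle}{R\sqrt B}\ge c_1\phi(x)-C_1\alpha x\ge\frac{c_1}2\phi(x)-C_2\alpha^2.\tag{6.1}$$
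For $x\le2$, the last step uses $\phi(x)\ge x^2/4$ and the AM–GM inequality. For $x\ge2$, it uses $\phi(x)\ge x/2$ and $\alpha\le c$.

Run $b_{t+1}=\mathrm{Proj}_K(b_t+h\,\widehat g(b_t))$ for $T=n^4$ steps, with $h=R/\sqrt{\mu LdT}$. Expanding $\|b_{t+1}-\beta\|^2$ and telescoping gives
$$\frac1T\sum_{t<T}\langle\widehat g(b_t),\beta-b_t\rangle\lesssim R\sqrt{\kappa d/T}\le R/n\le R\alpha^2 .$$
Let $\bar b$ be the average iterate. Since $\phi$ is convex and increasing, (6.1) yields $\phi(\|\bar b-\beta\|_\Sigma/R)\lesssim\alpha^2$. For small $\alpha$ this is the claim. $\square$

*Proof of Theorem 1.4.* Start from $b_0=0$ and $R=R_0$. Each use of Lemma 6.3 lets us replace $R$ by $\max\{R/2,\sigma\}$. A final round with $R=\sigma$ gives error $O(\alpha\sigma)$. $\square$

*Proof of Theorem 1.2.* The rows of $[X_i,y_i]$ are Gaussian with some covariance $\Omega\succ0$. Theorem 1.3 in dimension $d+1$ gives $\widehat\Omega$ with $\frac12\Omega\preceq\widehat\Omega\preceq2\Omega$.

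Let $b_0$ minimize $\|(-b,1)\|^2_{\widehat\Omega}$ over $b$, and let $R^2$ be twice the minimum. Since $\|(-b,1)\|_\Omega^2=\sigma^2+\|b-\beta\|_\Sigma^2$, we have
$$\sigma^2+\|b_0-\beta\|_\Sigma^2\le R^2\le4\sigma^2 .$$
Let $\widehat\Sigma$ be the leading $d\times d$ block of $\widehat\Omega$. Multiply the covariates by $\widehat\Sigma^{-1/2}$ and the parameters by $\widehat\Sigma^{1/2}$, which leaves prediction errors unchanged. Lemma 6.3 now applies with $F=\Sigma^{1/2}\widehat\Sigma^{-1/2}$ and $\kappa=4$, for which $\alpha\lesssim\sqrt{\varepsilon/B}+\sqrt{d\ell/n}$. The two events we used hold together with probability at least $0.98$. $\square$

## 7 Low-Degree Lower Bound

The degree-$D$ advantage for testing $\mathcal P$ against $\mathcal Q$ is
$$\mathrm{Adv}^{\le D}=\sup_{\deg f\le D}\frac{\mathbb E_{\mathcal P}f}{\sqrt{\mathbb E_{\mathcal Q}f^2}}.$$
A value of $1+o(1)$ at polylogarithmic degree is the usual evidence that no efficient test has a constant advantage over guessing.

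### 7.1 Main Result

Fix $\varepsilon\le1/10$, $\kappa\ge2$ and $\rho\in(0,1)$ with
$$\rho^2\le\frac{\varepsilon\kappa}{72B}.\tag{7.1}$$
Let $s^2=(1+\varepsilon/B)^{-1}$. For a unit vector $v$, let $\mathcal D_v$ be the law of a clean batch with
$$\Sigma=I-(1-1/\kappa)vv^\top,\qquad\beta=\rho s\sqrt\kappa\,v,\qquad\sigma^2=s^2(1-\rho^2).$$
Under $\mathcal D_v$ we have $y\sim\mathcal N(0,s^2I_B)$. Given $y$, the vector $Xv$ has law $\mathcal N(\nu,\varsigma^2I_B)$, where
$$\nu=\frac{\rho y}{s\sqrt\kappa},\qquad\varsigma^2=\frac{1-\rho^2}\kappa\le\frac12 .$$

**Problem 7.1.** Distinguish the following two laws of $m$ batches.

1. Under $\mathcal Q$, all covariates and labels are independent standard Gaussians.
2. Under $\mathcal P$, a unit vector $v$ is drawn uniformly, and the batches are i.i.d. from $(1-\varepsilon)\mathcal D_v+\varepsilon\mathcal E_v$.

**Theorem 7.2.** There are distributions $\mathcal E_v$ with the following property. If $\Theta:=nBD/(\varepsilon^2d^2)$ is at most a small constant, then $(\mathrm{Adv}^{\le D})^2\le1+O(\Theta)$.

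Let $H_{\mathbf a}$ denote the orthonormal Hermite polynomials. For a law $P$ on $\mathbb R^B$, put $w_r(P)=\sum_{|\mathbf a|=r}(\mathbb E_PH_{\mathbf a})^2$. The Hermite coefficients are generated by
$$G_P(z):=\mathbb E_{x\sim P}\,e^{\langle z,x\rangle-\|z\|^2/2}=\sum_{\mathbf a}\mathbb E_P[H_{\mathbf a}]\frac{z^{\mathbf a}}{\sqrt{\mathbf a!}} .$$
We first derive the theorem from the following lemma.

**Lemma 7.3.** One can choose $\mathcal E_v$ so that a batch from $(1-\varepsilon)\mathcal D_v+\varepsilon\mathcal E_v$ is generated as follows. First $y\sim\mathcal N(0,I_B)$. Then $Xv\sim P_y$, where $P_y$ is a Gaussian mixture that does not depend on $v$. The part of $X$ orthogonal to $v$ is independent and standard Gaussian. Moreover, for every $y$,
$$w_1(P_y)=w_2(P_y)=w_3(P_y)=0,\qquad w_r(P_y)\le\varepsilon^2\big(C\sqrt B/\varepsilon\big)^r\quad\text{for }r\ge4.$$

*Proof of Theorem 7.2.* The labels have the same law under $\mathcal P$ and $\mathcal Q$, and they are independent of $v$. Expand $f$ in Hermite polynomials of the covariates, with coefficients that depend on the labels. Cauchy–Schwarz gives
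$$(\mathrm{Adv}^{\le D})^2\le\mathbb E_{y_1,\dots,y_m}\sum_{|\mathbf a|\le D}\big(\mathbb E_{\mathcal P}[H_{\mathbf a}(X_1,\dots,X_m)\mid y_1,\dots,y_m]\big)^2 .$$

Given $v$ and $y$, the generating function of one batch at $U\in\mathbb R^{B\times d}$ is $G_{P_y}(Uv)$. Its coefficient tensor of degree $r$ is that of $P_y$ tensored with $v^{\otimes r}$. Hence the degree-$r$ Hermite coefficient vectors for $v$ and $v'$ have inner product $w_r(P_y)\langle v,v'\rangle^r$. Taking $v,v'$ independent and multiplying over the batches, the right-hand side above equals
$$\sum_{r_1+\dots+r_m\le D}\mathbb E\langle v,v'\rangle^{r_1+\dots+r_m}\prod_{i=1}^m\mathbb E_yw_{r_i}(P_y).$$

We use the standard bound $0\le\mathbb E\langle v,v'\rangle^t\le(t/d)^{t/2}$. A nonzero term of total degree $t>0$ has some number $j\le t/4$ of nonzero $r_i$. For given $t$ and $j$ there are at most $2^tm^j/j!$ such terms.

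Put $N=\max\{\varepsilon^2m,D\}\ge t$. Then $\sum_{j\le t/4}N^j/j!\le(N/t)^{t/4}e^t$. So degree $t$ contributes at most
$$\Big(\frac td\Big)^{t/2}\Big(\frac{2C\sqrt B}\varepsilon\Big)^t\sum_{j\le t/4}\frac{(\varepsilon^2m)^j}{j!}\le\Big(\frac{C'DNB^2}{\varepsilon^4d^2}\Big)^{t/4}.$$
If $N=\varepsilon^2m$, then $DNB^2/(\varepsilon^4d^2)=\Theta$. If $N=D$, this ratio is at most $\Theta^2\le\Theta$, because $n\ge d$. Summing $(C'\Theta)^{t/4}$ over $t\ge4$ completes the proof. $\square$

### 7.2 Proof of Lemma 7.3

We begin with a bound for a single Gaussian.

**Lemma 7.4.** For $r\ge1$, we have $w_r(\mathcal N(a,I+\Delta))\le(7J)^r$, where $J=\|a\|^2/r+\|\Delta\|_F$.

*Proof.* The generating function is $\exp(\langle a,z\rangle+z^\top\Delta z/2)$. Replacing $(a,\Delta)$ by $(\tau a,\tau^2\Delta)$ multiplies $w_r$ by $\tau^{2r}$ and $J$ by $\tau^2$. We may therefore assume $J=1/2$.

Work in an eigenbasis of $\Delta$, with eigenvalues $\delta_j$. By Parseval's identity, $w_r$ is at most the second moment of the likelihood ratio against $\mathcal N(0,I)$. That moment is
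$$\prod_j(1-\delta_j^2)^{-1/2}\exp\Big(\frac{a_j^2}{1-\delta_j}\Big)\le e^{1/4+r}\le(7/2)^r.\qquad\square$$

**The label marginal.** Let $q=q(y)$ be $1-\varepsilon$ times the density ratio of $\mathcal N(0,s^2I_B)$ to $\mathcal N(0,I_B)$:
$$q=(1-\varepsilon)\Big(1+\frac\varepsilon B\Big)^{B/2}e^{-\varepsilon\|y\|^2/(2B)}\le\exp\Big(-\frac\varepsilon2\Big(1+\frac{\|y\|^2}B\Big)\Big).$$
Put $\omega=q/(1-q)$, so that $1/\omega\ge\frac\varepsilon2(1+\|y\|^2/B)$. By (7.1), $\|\nu\|^2\le\varepsilon\|y\|^2/(36B)$. Hence
$$1-q\ge\frac\varepsilon4,\qquad\omega\le\frac2\varepsilon,\qquad\omega\|\nu\|^2\le\frac1{18},\qquad q\le e^{-18\|\nu\|^2}.\tag{7.2}$$

**The mixture.** Let $b=\max\{1,3\omega\}$, and define
$$p_2=\frac q{6b}(1-b^{-2}),\qquad p_1=\frac qb+2p_2,\qquad p_3=1-q-p_1-p_2 .$$
Then $p_1+p_2\le3q/(2b)\le(1-q)/2$, so $p_3\ge\varepsilon/8$. Direct substitution gives
$$q-p_1b+2p_2b=0,\qquad q-p_1b^3+8p_2b^3=0.\tag{7.3}$$

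Put $\chi=q+p_1b^2+4p_2b^2$, and note that $\chi\le3qb\le9\omega$. By (7.2), the matrix $K=(1-\varsigma^2)I-\chi\nu\nu^\top$ satisfies $0\preceq K\preceq I$. Define
$$P_y=q\,\mathcal N(\nu,\varsigma^2I)+p_1\,\mathcal N(-b\nu,\varsigma^2I)+p_2\,\mathcal N(2b\nu,\varsigma^2I)+p_3\,\mathcal N(0,\varsigma^2I+K/p_3).$$
By the choice of $q$, the first component contributes exactly the measure $(1-\varepsilon)\mathcal D_v$ to the law of the batch. The other components contribute a nonnegative measure of mass $\varepsilon$, which we take to be $\varepsilon\mathcal E_v$.

**Moment matching.** The first three components share a covariance, so by (7.3) their first and third moments cancel. The fourth component is symmetric. The second moment of $P_y$ is $\varsigma^2I+\chi\nu\nu^\top+K=I$. Thus $w_1=w_2=w_3=0$.

**Higher coefficients.** Let $r\ge4$. By the triangle inequality and Lemma 7.4, $\sqrt{w_r(P_y)}$ is at most $7^{r/2}$ times the weighted sum of $J^{r/2}$ over the four components. The first three have $\|\Delta\|_F\le\sqrt B$. We bound each contribution using (7.2).

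- The first component contributes at most $qB^{r/4}(1+\|\nu\|^2/r)^{r/2}\le qB^{r/4}e^{\|\nu\|^2/2}\le B^{r/4}$.
- If $b=1$, then $p_2=0$ and $p_1=q$, and the second component obeys the same bound.
- If $b=3\omega>1$, then $\|2b\nu\|^2\le b\le6/\varepsilon$. The second and third components together contribute at most $\frac3{2b}(2b\sqrt B)^{r/2}\le\varepsilon(12\sqrt B/\varepsilon)^{r/2}$.
- The fourth component has $J\le\sqrt B/p_3$. It contributes at most $p_3^{1-r/2}B^{r/4}\le\varepsilon(8\sqrt B/\varepsilon)^{r/2}$.

Since $B^{r/4}\le\varepsilon(\sqrt B/\varepsilon)^{r/2}$, the lemma follows. $\square$

### 7.3 Reduction

We use sample splitting, as in [ABCS26].

**Lemma 7.5.** Suppose an algorithm, given $m$ batches from $\mathcal D_v$ that are $2\varepsilon$-corrupted, returns $\widehat\beta$ with $\|\widehat\beta-\beta\|_\Sigma\le\frac12\|\beta\|_\Sigma$ with probability $9/10$. Suppose also that $\varepsilon m\to\infty$. Then, with polynomial overhead, one obtains a test on $2m$ batches that accepts with probability $o(1)$ under $\mathcal Q$ and at least $9/10-o(1)$ under $\mathcal P$.

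*Proof.* Run the algorithm on the first $m$ batches. Let $\widehat v=\widehat\beta/\|\widehat\beta\|$, or any unit vector if $\widehat\beta=0$. Take one row $x$ from each remaining batch, and accept if more than a $0.7$ fraction satisfy $|\langle x,\widehat v\rangle|\le1$. Under $\mathcal Q$, each row does so with probability less than $0.69$.

Under $\mathcal P$, the first half is $2\varepsilon$-corrupted with probability $1-o(1)$. When the algorithm succeeds,
$$\|\widehat\beta-\beta\|\le\sqrt\kappa\,\|\widehat\beta-\beta\|_\Sigma\le\|\beta\|/2,$$
so $\langle\widehat v,v\rangle^2\ge3/4$ and $\|\widehat v\|_\Sigma^2\le5/8$. Each row then passes with probability at least $0.9\Pr[|\mathcal N(0,5/8)|\le1]>0.71$. Hoeffding's inequality finishes the proof. $\square$

To obtain Theorem 1.5, note that $\varepsilon^2m\ge1/\Theta$, so $\Theta\to0$ implies $\varepsilon m\to\infty$. The error allowed in Lemma 7.5 is
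$$\tfrac12\|\beta\|_\Sigma=\frac{\sigma\rho}{2\sqrt{1-\rho^2}}.$$
If $\varepsilon\kappa<72B$, take equality in (7.1), which makes this error $\Omega(\sigma\sqrt{\varepsilon\kappa/B})$. Otherwise $\rho$ may be arbitrarily close to $1$. Replacing $\varepsilon$ by $\varepsilon/2$ and $m$ by $2m$ affects only the constants.

## 8 Consequences for Certification

Take $B=1$, and let $Z\in\mathbb R^{n\times d}$ have rows $Z_i$. The bound (5.1) is valid for every input matrix, and computing it takes two eigenvalue computations. This gives polynomial-time versions of two results that take quasi-polynomial time in [DHPT25, Theorems 1.5 and 1.13].

**Corollary 8.1.** Let $Z$ be standard Gaussian and $d$ sufficiently large. Each of the following can be certified in polynomial time with probability at least $0.99$.

1. *Sparse singular values.* For all $|T|\le\varepsilon n$,
$$\Big\|\frac1n\sum_{i\in T}Z_i^\top Z_i\Big\|\lesssim\sqrt\varepsilon+\sqrt{d/n}+(\varepsilon^2d^2\ell^3/n)^{1/4}.$$
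2. *Distortion.* If $Cd\le n\le d^2$, every nonzero $x$ in the column space of $Z$ satisfies $\sqrt n\,\|x\|/\|x\|_1\lesssim d^{1/2}n^{-1/4}\ell^{3/4}$.

*Proof.* The first part follows from Lemma 5.5 and the proof of Lemma 5.7.

For the second, take $\varepsilon$ to be a small multiple of $\sqrt n/(d\ell^{3/2})$, so that $\gamma\le1/8$. Together with the checkable bound $Z^\top Z\succeq\frac78nI$, the first part certifies that the $k$ largest coordinates of $x$ carry at most half of $\|x\|^2$. Every other coordinate has magnitude at most $\|x\|_1/k$. Hence $\|x\|^2/2\le\|x\|_1^2/k$, which gives $\sqrt n\,\|x\|/\|x\|_1\le\sqrt{2/\varepsilon}$. $\square$

## 9 Conclusion

Grouping corruptions into batches of size $B$ divides the quadratic barrier in robust regression by $B$. With $\widetilde O(d+\varepsilon^2d^2/B)$ samples, a polynomial-time algorithm handles every covariance, and our low-degree bound matches this up to logarithmic factors.

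Below that sample size, our upper and lower bounds agree on the contamination error $\sigma\sqrt{\varepsilon\kappa/B}$ whenever $\varepsilon\kappa\lesssim B$ and there are at least $d\ell$ batches. With fewer batches, Theorem 1.4 has the additional term $\sigma\sqrt{\varepsilon\kappa d\ell/n}$. We do not know whether efficient algorithms can avoid it.
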